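\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Th}{\Theta}
\newcommand{\MR}{\mathcal{M}_R}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\av}{av}

\begin{document}
\title{Riemannian Low-Rank Federated Learning with Over-the-Air Aggregation:
A Counterexample and a Short Proof of a Corrected Convergence Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The FedRLR algorithm of Xue and Lau trains a fixed-rank model in a federated
learning (FL) system with over-the-air (OTA) aggregation. Their main theorem
asserts convergence in expectation to a Karush--Kuhn--Tucker (KKT) point when
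the consensus penalty is inversely proportional to the stepsize. We show by a
scalar example that this theorem is false as stated, even without receiver
noise. We then prove a corrected theorem that covers both the original penalty
schedule with error-free aggregation and the original OTA aggregation with a
more slowly growing penalty. For the harmonic stepsizes used by Xue and Lau,
the devices reach consensus and every limit point on the manifold is a KKT
point, almost surely, in both settings. No bound on the iterates or on their
smallest singular values is assumed. The proof rests on one observation: after
a smooth thresholding of the singular values, the tangent projection and the
retraction both disappear to first order, and a Euclidean stochastic gradient
recursion remains.
\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{L}{ow-rank} weight matrices are cheap to store, apply and
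transmit, which makes them attractive for federated learning (FL) on wireless
devices. In the FedRLR algorithm of Xue and Lau \cite{XL}, each device takes a
Riemannian stochastic gradient step on the manifold of rank-$R$ matrices. A
penalty pulls it toward the global model, which the server forms by
over-the-air (OTA) aggregation of randomly precoded factors. Theorem~1 of
\cite{XL} states that this algorithm converges in expectation to a
Karush--Kuhn--Tucker (KKT) point. We know of no other proof of that statement
and of no earlier refutation.

The analysis of such an algorithm meets two difficulties. The first is
geometric. Riemannian stochastic gradient descent is usually analyzed on a
compact set \cite{Bon}. The closest distributed results \cite{DH,ZHSJ} concern
compact submanifolds, where proximal smoothness controls the projection. The
fixed-rank manifold is not closed and its curvature is unbounded, which causes
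trouble even for deterministic methods \cite{SU,LKB}. Differential inclusions
handle projected stochastic methods on nonsmooth sets, but they require bounded
iterates and a Sard-type property \cite{DDKL}. Another approach follows the
projections of the iterates onto nearby strata and accounts for the switches
between strata \cite{CS}. Our thresholded iterates are a smooth variant of this
idea.

The second difficulty is that the noise in a transmitted model is not
multiplied by the stepsize. In Euclidean problems, the known remedies are a
growing signal-to-noise ratio \cite{WS} and a vanishing consensus weight
\cite{KM,RTM}. The schedule in \cite{XL} keeps the consensus weight constant.
Our modified schedule is the remedy of \cite{KM,RTM}.

Our aim was a simpler proof of \cite[Theorem~1]{XL} at full strength. That aim
cannot be met, because the statement is false. We prove the following instead.
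\begin{itemize}
\item {\bf Counterexample to the Stated Theorem:} For every number of devices,
noise level and admissible schedule, there is a bounded smooth loss for which
the expected gradient stays away from zero. Two further examples show that
rank collapse is a separate obstruction, even with error-free aggregation.
\item {\bf Corrected Convergence Theorem:} One summability condition yields
consensus and stationarity. It holds if either the aggregation error is removed
or the penalty grows at a suitable slower rate.
\item {\bf Proof by Smooth Thresholding:} One smooth map gives both conclusions.
The proof uses no curvature bound, proximal smoothness, differential inclusion
or Sard property, and no lemma of \cite{XL}.
\end{itemize}
Sections~\ref{sec:sys} and~\ref{sec:prob} recall the algorithm and the claim.
Section~\ref{sec:cex} gives the counterexamples, Section~\ref{sec:conv} the
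corrected theorem, and Section~\ref{sec:con} the conclusion. The remaining
proofs are in the appendices.

\emph{Notations}: $\|\cdot\|$ is the Frobenius norm, or the induced norm of a
derivative $DH$ or $D^2H$. We write $\av x_k=\frac1K\sum_{k=1}^Kx_k$. The
singular values of $X\in\mathbb{R}^{M\times N}$ are
$\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, padded with zeros. Each is $1$-Lipschitz
in $X$. We fix a Borel choice of singular value decomposition (SVD), and
$\Pi_rX$ is the sum of its first $r$ terms. It is a nearest matrix to $X$ of
rank at most $r$. A matrix $E$ is \emph{normal} to $X$ if $X^TE=0$ and $EX^T=0$.
For example, $X-\Pi_rX$ is normal to $\Pi_rX$. For $\tau\ge0$, define the
orthogonal projector
\[
P_X^\tau G=G-(I-UU^T)G(I-VV^T),
\]
where $U,V$ hold the singular vectors of $X$ with singular values greater than
$\tau$. On the manifold $\MR$ of rank-$R$ matrices, $P_X=P_X^0$ is the
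projector onto the tangent space. Within one iteration, we drop the index $t$
and mark the next iterate by a superscript $+$.

\section{System Model}\label{sec:sys}
\subsection{Federated Learning Model}
Device $k\in\{1,\dots,K\}$ has the empirical loss $f_k$, and $F=\av f_k$. The
local models $\Th_k^{(t)}$ and the broadcast model $\Th_0^{(t)}$ start at a
common point of $\MR$. Given deterministic stepsizes $\eta^{(t)}>0$ and penalty
parameters $\mu^{(t)}>0$, put
\[
s_t=\eta^{(t)}/K,\qquad a_t=\eta^{(t)}\mu^{(t)}/K.
\]
With $G_k$ the mini-batch gradient of $f_k$ at $\Th_k$, the local update of
FedRLR is
\begin{equation}\label{eq:upd}
\Th_k^+=\Pi_R(\Th_k+P_{\Th_k}\Delta_k),\qquad
\Delta_k=a(\Th_0-\Th_k)-sG_k.
\end{equation}
If an iterate has rank below $R$, the algorithm still builds its projector from
$R$ singular pairs. Our proofs cover this case. They use only that the operator
in \eqref{eq:upd} is an orthogonal projector whose kernel consists of matrices
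normal to $\Th_k$.

\subsection{Communication Model}
Let $\bar\Th=\av\Th_k$ and $\Th_*=\Pi_R\bar\Th$. \emph{Error-free aggregation}
means $\Th_0=\Th_*$. In \emph{OTA aggregation}, device $k$ factors
$\Th_k=\tilde U_k\tilde V_k^T$, where $\tilde U_k=U_k\Sigma_k^{1/2}$ and
$\tilde V_k=V_k\Sigma_k^{1/2}$ come from the SVD and have $R$ columns. Under
the GBMA power policy of \cite{XL}, the server obtains, for $t\ge1$,
\begin{equation}\label{eq:ota}
\Th_0=\frac1K\Big(\sum_k|h_k|\tilde U_kQ_k+Z_U\Big)
\Big(\sum_k|h_k|Q_k^T\tilde V_k^T+Z_V\Big).
\end{equation}
Here $h_k\sim\mathcal{CN}(0,1)$, the $R\times R$ precoders $Q_k$ have uniform
entries $\pm R^{-1/2}$, and $Z_U,Z_V$ have centered Gaussian entries of a fixed
variance, possibly zero. All these variables are independent and are drawn
afresh in each round. The product \eqref{eq:ota} has rank at most $R$, so the
server's final truncation leaves it unchanged.

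We write $\E_t$ for the expectation given the history up to the computation of
the $\Th_k^{(t)}$, $1\le k\le K$, before they are aggregated.

\section{Problem Formulation}\label{sec:prob}
Problem $\mathcal P2$ of \cite{XL} is to minimize $\av f_k(\Th_k)$ over
$\Th_0,\dots,\Th_K\in\MR$ subject to $\Th_k=\Th_0$ for all $k$. Its Lagrangian
is
\[
\mathcal L=\av f_k(\Th_k)+\sum_{k=1}^K\langle\Upsilon_k,\Th_k-\Th_0\rangle .
\]
\begin{defn}[KKT Point]
A feasible point, identified with the common value $\Th\in\MR$, is a KKT point
if the Riemannian gradients of $\mathcal L$ in $\Th_0,\dots,\Th_K$ vanish there
for some multipliers $\Upsilon_k$.
\end{defn}
This is equivalent to $P_\Th\nabla F(\Th)=0$. For necessity, add the $K+1$
gradients. For sufficiency, take $\Upsilon_k=-\nabla f_k(\Th)/K$.

Theorem~1 of \cite{XL} assumes Lipschitz gradients, and stochastic gradients
that are bounded, unbiased and of bounded variance. It claims that
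\eqref{eq:upd}--\eqref{eq:ota} converges to a KKT point in expectation whenever
\begin{equation}\label{eq:sched}
\sum_t\eta^{(t)}=\infty,\quad\sum_t(\eta^{(t)})^2<\infty,\quad
\frac{\eta^{(t+1)}}{\eta^{(t)}}\to1,\quad
\mu^{(t)}=\frac{c_1}{\eta^{(t)}},\quad 0<c_1<1.
\end{equation}

\section{Counterexamples}\label{sec:cex}
\subsection{Incompatibility of the Penalty Schedule with OTA Aggregation}
\begin{prop}[Failure of the Stated Theorem]\label{prop:false}
Let $M=N=R=1$, with a standard Gaussian initial point. Fix any $K$, any noise
variance and any schedule \eqref{eq:sched}. Give every data sample the loss
$f(x)=\ell\sin(x/\ell)$, with $\ell$ sufficiently large. Then, under
\eqref{eq:upd}--\eqref{eq:ota}, all devices hold the same model $x_t$, and
\[
\liminf_{t\to\infty}\E f'(x_t)\ge\tfrac12,\qquad \E x_t\to-\infty .
\]
\end{prop}
\begin{proof}
All devices perform the update $x^+=(1-a)x+a\Th_0-sf'(x)$ with $a=c_1/K$. For
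$t\ge1$, \eqref{eq:ota} reads
\[
\Th_0=(\xi u+Z_U)(\xi u'+Z_V)/K,\qquad \xi=\sum_k|h_k|Q_k,
\]
where $uu'=x$ and $|u|=|u'|=\sqrt{|x|}$. Since $x_0$ and $\xi$ have densities,
the iterates are almost surely nonzero. With $\zeta=|Z_U|+|Z_V|$, we have
$|x^+|\le(1-a)|x|+\frac aK(|\xi|\sqrt{|x|}+\zeta)^2+s$. The triangle inequality
in $\mathbb R^3$ gives
\[
\sqrt{|x^+|}\le\sqrt{1-a+a\xi^2/K}\,\sqrt{|x|}+\zeta+\sqrt s .
\]
The variable $\xi^2$ is independent of $x$, is not constant, and has mean $K$.
By strict concavity, $\alpha=\E\sqrt{1-a+a\xi^2/K}<1$. As $s_t\to0$,
\[
\limsup_t\E\sqrt{|x_t|}\le\E\zeta/(1-\alpha),
\]
and this bound does not depend on $\ell$. Since
$f'(x)=\cos(x/\ell)\ge1-2\sqrt{|x|/\ell}$, the first claim holds for large
$\ell$. Finally, $\E_t\Th_0=x_t$ gives $\E x_{t+1}=\E x_t-s_t\E f'(x_t)$, and
the second claim follows from $\sum s_t=\infty$.
\end{proof}
This loss satisfies all the assumptions of \cite{XL}. The $K+1$ gradients of
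$\mathcal L$ add up to $f'(x_t)$ for any multipliers, so they cannot all tend
to zero in expectation. The mean iterate diverges. The expected distance to the
set of KKT points also stays away from zero, because $f'$ is Lipschitz and
vanishes on that set. Thus the claim fails under each of these readings of
``in expectation.'' For $K=1$, the proof also applies if the precoder is drawn
only once.

\begin{remark}[The Gap in the Original Proof]
Step (c) in \cite[Appendix~C]{XL} replaces $\Th_0$ by $\Th_*$ inside a squared
norm, citing unbiasedness. This drops the variance of $a_t\Th_0$, and $a_t$ is
constant under \eqref{eq:sched}. In addition, step (a) there treats $\Pi_R$ as
nonexpansive, and \cite[Appendix~D]{XL} takes $\Upsilon_k=0$, which would make
every local loss stationary separately.
\end{remark}

\subsection{Rank Collapse under Error-Free Aggregation}\label{sec:collapse}
Removing the aggregation error does not restore the literal statement. If
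$f_k(\Th)=\sqrt{1+\|\Th\|^2}$, then $P_\Th\nabla F(\Th)$ is a positive multiple
of $\Th$, so no KKT point exists.

The Riemannian gradient need not tend to zero either. Take $K=M=N=2$, $R=1$,
$\eta^{(t)}=2/(1+t)$ in \eqref{eq:sched}, the initial point $e_1e_1^T$, and
\[
f_1(X)=\tfrac12X_{11}^2-2X_{12},\qquad f_2(X)=\tfrac12X_{11}^2-X_{21}.
\]
By induction, for $t\ge1$ we have $\Th_1=y_te_1e_2^T$, $\Th_2=z_te_2e_1^T$ and
$\Th_*=\frac12y_te_1e_2^T$, where $y_t>z_t>0$ and
\[
(y_1,z_1)=(2,1),\qquad y^+=(1-a/2)y+2s,\qquad z^+=(1-a)z+s.
\]
All models tend to $0$, while $P_{\Th_*}\nabla F(\Th_*)=-e_1e_2^T$ for all
$t\ge1$. A smooth cutoff outside a ball containing the iterates makes the
losses and their gradients bounded.

\section{Convergence Analysis}\label{sec:conv}
A correct theorem must therefore limit the aggregation noise and allow for
vanishing singular values. We measure feasibility and stationarity by
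\[
\cV_t=\av\|\Th_k^{(t)}-\bar\Th^{(t)}\|^2,\qquad
\rho_t(\tau)=\big\|P^\tau_{\Th_*^{(t)}}g_t\big\|,\quad\text{where }
g_t=\av\nabla f_k(\Th_k^{(t)}).
\]
With $\Upsilon_k=-\nabla f_k(\Th_k)/K$, the number $\rho_t(0)$ is exactly the
norm of the Riemannian gradient of $\mathcal L$ at $(\Th_*,\Th_1,\dots,\Th_K)$.
The function $\rho_t(\tau)$ is nonincreasing in $\tau$, and it equals
$\rho_t(0)$ when $\sigma_R(\Th_*)>\tau$. Since
$\|\bar\Th-\Th_*\|\le\|\bar\Th-\Th_k\|$ for every $k$,
\begin{equation}\label{eq:near}
\|\bar\Th-\Th_*\|^2\le\cV,\qquad\av\|\Th_k-\Th_*\|^2\le2\cV .
\end{equation}

\begin{assum}[Losses and Gradients]\label{as:1}
Each $\nabla f_k$ is $L$-Lipschitz on $\mathbb R^{M\times N}$, and $F$ is
bounded below. The mini-batch gradients satisfy $\E_tG_k=\nabla f_k(\Th_k)$ and
$\|G_k\|\le B_1$. The initial point has a finite second moment.
\end{assum}
The gradient conditions are those of \cite{XL}, with ``Lipschitz Euclidean
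gradient'' read in its usual sense. A lower bound on $F$ is implicit in the
constant $C^*$ of \cite[Lemma~3]{XL}. Note that $\rho_t(\tau)\le\|g_t\|\le B_1$.

\begin{assum}[Aggregation and Schedule]\label{as:2}
The conditional mean $\Xi=\E_t\Th_0$ equals $\bar\Th$ or $\Th_*$. Moreover,
$\eta^{(t)}\mu^{(t)}\le1$, $\sum s_t=\infty$ and $\sum\E\epsilon_t<\infty$,
where
\[
\epsilon_t=s_t^2/a_t+a_t^2\,\E_t\|\Th_0-\Xi\|^2 .
\]
\end{assum}
One conclusion below uses the stronger condition
\begin{equation}\label{eq:S}
\mu^{(t)}\to\infty,\qquad\sum_tS_t^2\,\E\epsilon_t<\infty,\qquad
\text{where }S_t=1+\sum_{j<t}s_j .
\end{equation}
Corollary~\ref{cor} verifies these conditions in the two settings of interest.
Unless stated otherwise, $C$ and the constants in $O(\cdot)$ depend only on
$M,N,K,L,B_1$.

The first lemma contains all the geometry that we need. Its key feature is that
neither $P_{\Th_k}$ nor $\Pi_R$ appears on the right side of \eqref{eq:lin}.

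\begin{lemma}[Smooth Thresholding]\label{lem:H}
There are smooth maps $H_\delta$ of $\mathbb R^{M\times N}$ into itself,
$\delta>0$, with the following properties, where $H_0$ is the identity.
\begin{enumerate}
\item $\|DH_\delta\|\le C$, $\|D^2H_\delta\|\le C/\delta$, and
$\|H_\delta(X)-H_{\delta'}(X)\|\le C|\delta-\delta'|$ for $\delta'\ge0$.
\item If $\sigma_r(X)\ge2\delta$ and $\sigma_{r+1}(X)\le\delta$, then
$H_\delta(X)=\Pi_rX$. If all nonzero singular values of $X$ exceed $2\delta$,
then $DH_\delta(X)=P_X$.
\item $\|DH_\delta(X)G\|\le C\|P_X^\delta G\|$ and
$\langle G,DH_\delta(X)G\rangle\ge\frac13\|P_X^{4\delta}G\|^2$. In particular,
$DH_\delta(X)$ annihilates every matrix normal to $X$.
\item The update \eqref{eq:upd} satisfies $\|\Th_k^+-\Th_k\|\le2\|\Delta_k\|$
and
\begin{equation}\label{eq:lin}
H_\delta(\Th_k^+)=H_\delta(\Th_k)+DH_\delta(\Th_k)\Delta_k
+O(\|\Delta_k\|^2/\delta).
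\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:H}.\end{proof}

\begin{lemma}[Primal Feasibility]\label{lem:cons}
Under Assumptions~\ref{as:1} and~\ref{as:2}, $\cV_t\to0$ almost surely and in
expectation, and $b_t=a_t\cV_t+\epsilon_t$ satisfies $\sum\E b_t<\infty$. If
\eqref{eq:S} also holds, then $\sum S_t^2\E b_t<\infty$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:cons}.\end{proof}

\begin{lemma}[Descent of the Thresholded Average]\label{lem:desc}
Let Assumptions~\ref{as:1} and~\ref{as:2} hold, and let $\delta_t\in(0,1]$ be
deterministic and nonincreasing. Put
\[
Y_t=\av H_{\delta_t}(\Th_k^{(t)}),\qquad d_t=\|Y_t-\bar\Th^{(t)}\|,\qquad
\beta_t=b_t/\delta_t+\delta_t-\delta_{t+1}.
\]
Then $d_t\le C\delta_t$, and
\begin{gather}
\|\E_tY_{t+1}-Y_t\|\le C(s_t+\beta_t),\qquad
\E_t\|Y_{t+1}-Y_t\|^2\le C\beta_t,\label{eq:inc}\\
\E_tF(Y_{t+1})\le F(Y_t)-\tfrac13s_t\rho_t(4\delta_t)^2+Cs_td_t
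+C(1+\sqrt{\cV_t})\beta_t .\label{eq:desc}
\end{gather}
\end{lemma}
\begin{proof}See Appendix~\ref{app:desc}.\end{proof}

\begin{theorem}[Convergence to KKT Points]\label{thm}
Under Assumptions~\ref{as:1} and~\ref{as:2}, the iterates \eqref{eq:upd} have
the following properties.
\begin{enumerate}
\item $\av\|\Th_k^{(t)}-\Th_*^{(t)}\|^2\to0$ almost surely and in expectation.
\item For every $\tau>0$,
$\sum_{t<m}s_t\E\rho_t(\tau)^2\big/\sum_{t<m}s_t\to0$ as $m\to\infty$. In
particular, $\liminf_t\E\rho_t(\tau)^2=0$.
\item Let $\Omega$ be the event $\{\liminf_t\sigma_R(\Th_*^{(t)})>0\}$ or, if
\eqref{eq:S} holds, the whole probability space. Almost surely on $\Omega$,
$\rho_t(\tau)\to0$ for all $\tau>0$, and every limit point of $\Th_*^{(t)}$ in
$\MR$ is a KKT point. Also $\E[\rho_t(\tau)^2\mathbf 1_\Omega]\to0$. For the
first choice of $\Omega$, the value $\tau=0$ is allowed.
\end{enumerate}
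\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\begin{cor}[Two Repairs of the Original Statement]\label{cor}
Let Assumption~\ref{as:1} hold.
\begin{enumerate}
\item With error-free aggregation, every schedule \eqref{eq:sched} satisfies
Assumption~\ref{as:2}, and $\E\cV_t/(\eta^{(t)})^2$ is bounded. If
$\eta^{(t)}=q/(\nu+t)$ with $q,\nu>0$, then \eqref{eq:S} also holds.
\item With the OTA aggregation \eqref{eq:ota}, Assumption~\ref{as:2} and
\eqref{eq:S} hold for $\eta^{(t)}=q/(\nu+t)$ and
$\mu^{(t)}=c_1(\eta^{(t)})^{-1/3}$, where $0<q\le\nu$ and $0<c_1<1$.
\end{enumerate}
\end{cor}
\begin{proof}See Appendix~\ref{app:cor}.\end{proof}

\begin{remark}[Scope of the Result]
The experiments in \cite{XL} use $\eta^{(t)}=q/(\nu+t)$, and the proof of its
Theorem~1 also takes stepsizes of order $1/t$. For these stepsizes, part~3)
holds with no rank hypothesis. For the other stepsizes in \eqref{eq:sched}, the
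rank event in part~3) is necessary for convergence to a point of $\MR$. By
Section~\ref{sec:collapse}, one can in general neither take $\tau=0$ nor assert
that a limit point in $\MR$ exists. We do not claim a unique limit point. As in
\cite[Lemma~2]{XL}, feasibility is measured against $\Th_*$ and not against the
noisy broadcast. Our consensus constants are exponential in $R$.
\end{remark}

\section{Conclusion}\label{sec:con}
The convergence theorem of \cite{XL} fails because its penalty schedule feeds a
fixed fraction of the aggregation noise into every update, and because the rank
can collapse in the limit. With error-free aggregation, or with OTA aggregation
and a slower penalty, harmonic stepsizes give consensus and make every limit
point on the manifold a KKT point. Smooth thresholding reduces both statements
to Euclidean estimates.

\appendices
\section{Proof of Lemma~\ref{lem:H}}\label{app:H}
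Fix a smooth even function $w$ that equals $1$ on $[0,1]$, is nonincreasing on
$[1,2]$, and vanishes on $[2,\infty)$. Put $\chi(x)=xw(x)$ and
$p_\delta(x)=x-\delta\chi(x/\delta)$. Then $p_\delta$ is odd, $0\le p_\delta'\le C$,
$p_\delta(x)=0$ for $|x|\le\delta$, and $p_\delta(x)=x$ for $|x|\ge2\delta$.
Let $H_\delta$ apply $p_\delta$ to the singular values. This gives the first
claim of 2). The last claim of 1) follows from $|\partial_\delta p_\delta|\le C$.

Write $\hat X=\left[\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right]$. As
$p_\delta$ is odd, $\widehat{H_\delta(X)}=p_\delta(\hat X)$. By Fourier
inversion of $\chi$,
\[
p_\delta(\hat X)=\hat X-\delta\int\psi(\omega)e^{i\omega\hat X/\delta}\,d\omega
\]
for a fixed Schwartz function $\psi$. On symmetric matrices, every derivative
of $A\mapsto e^{iA}$ is bounded. This follows by iterating
$De^{iA}[B]=i\int_0^1e^{iuA}Be^{i(1-u)A}du$, in which the exponentials are
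unitary. Differentiation under the integral now proves smoothness and 1).

We next use the Daleckii--Krein formula \cite[Theorem~V.3.3]{Bha}. In an
orthonormal eigenbasis of $\hat X$ with eigenvalues $\lambda_i$, the derivative
$Dp_\delta(\hat X)$ multiplies the $(i,j)$ entry of $\hat G$ by
\[
m_{ij}=\frac{p_\delta(\lambda_i)-p_\delta(\lambda_j)}{\lambda_i-\lambda_j}
\in[0,C],
\]
read as $p_\delta'(\lambda_i)$ if $\lambda_i=\lambda_j$. Let
$l_{ij}=\max(|\lambda_i|,|\lambda_j|)$. In the same basis, $P_X^\tau$ keeps
exactly the entries with $l_{ij}>\tau$. If $l_{ij}\le\delta$, then $m_{ij}=0$.
If $l_{ij}>4\delta$, then
$m_{ij}\ge(l_{ij}-2\delta)/(l_{ij}+2\delta)\ge\frac13$. This proves 3). If all
nonzero $|\lambda_i|$ exceed $2\delta$, then $m_{ij}=1$ whenever $l_{ij}>0$,
which completes 2).

For 4), let $X=\Th_k+P_{\Th_k}\Delta_k$. Since $\Th_k$ has rank at most $R$,
\[
\|X-\Th_k^+\|\le\|X-\Th_k\|\le\|\Delta_k\|,
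\]
which gives the first claim. The matrix $X-\Th_k^+$ is normal to $\Th_k^+$, and
$\Delta_k-P_{\Th_k}\Delta_k$ is normal to $\Th_k$. By 1) and 3), Taylor
expansion at $\Th_k^+$ and at $\Th_k$ gives, respectively,
\begin{align*}
H_\delta(X)&=H_\delta(\Th_k^+)+O(\|\Delta_k\|^2/\delta),\\
H_\delta(X)&=H_\delta(\Th_k)+DH_\delta(\Th_k)\Delta_k+O(\|\Delta_k\|^2/\delta).
\end{align*}
Comparing the two lines proves \eqref{eq:lin}.

\section{Proof of Lemma~\ref{lem:cons}}\label{app:cons}
Here and in Appendix~\ref{app:thm}, we use the Robbins--Siegmund theorem
\cite{RS}. If $x_t,y_t,z_t\ge0$ are adapted and $\E_tx_{t+1}\le x_t-y_t+z_t$,
then, almost surely on $\{\sum z_t<\infty\}$, $x_t$ has a finite limit and
$\sum y_t<\infty$.

If $K=1$, then $\cV_t=0$ and there is nothing to prove. Let $K\ge2$, so that
$a\le\frac12$. The idea is to replace the squared distance by a locally convex
function that truncation cannot increase.

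\emph{Step 1 (Lyapunov Function).} For $0\le r\le R$ and a constant $\Lambda>2$
chosen below, put
\[
W_r=\min_Z\av\big(\|\Pi_r\Th_k-Z\|^2+\|\Th_k-\Pi_r\Th_k\|^2\big),\qquad
\Psi=\min_r\Lambda^rW_r .
\]
The first minimum is attained at $Z=\av\Pi_r\Th_k$. Since
$\cV\le\av\|\Th_k-Z\|^2\le2W_r$ and $W_R=\cV$,
\begin{equation}\label{eq:equiv}
\cV/2\le\Psi\le\Lambda^R\cV .
\end{equation}
Fix the least minimizing $r$ and its $Z$, and let
$\phi(X)=\|\Pi_rX-Z\|^2+\|X-\Pi_rX\|^2$. Then $\av\phi(\Th_k)=W_r$ and
$\Psi^+\le\Lambda^r\av\phi(\Th_k^+)$.

\emph{Step 2 (Local Convexity).} We claim that, for a large constant $\Lambda$,
there is a ball $\mathcal B$ with a center $X_\circ$ of rank $r$ and a radius
$\gamma\in(0,\infty]$ such that:
\begin{itemize}
\item[(a)] $Z$, $\bar\Th$, $\Th_*$ and all $\Th_k$ lie within $\gamma/4$ of
$X_\circ$;
\item[(b)] on $\mathcal B$, $\phi$ is smooth,
$1.8I\preceq\nabla^2\phi\preceq2.2I$, $\|\nabla\phi\|\le C\sqrt\phi$, and
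$\phi(\Pi_RX)\le\phi(X)$;
\item[(c)] $\nabla\phi(\Th_k)$ is orthogonal to every matrix normal to $\Th_k$.
\end{itemize}
If $r=0$, then $\phi(X)=\|X\|^2$, and we take $X_\circ=0$ and $\gamma=\infty$.

Otherwise, let $\sigma=\sigma_r(\Th_j)=\max_k\sigma_r(\Th_k)$ and
$X_\circ=\Pi_r\Th_j$. Using the same $Z$ at rank $r-1$ gives
$\Lambda W_r<W_{r-1}\le2W_r+3\sigma^2$. Hence $\sigma>0$ and
\begin{equation}\label{eq:gap}
W_r<3\sigma^2/(\Lambda-2).
\end{equation}
Put $\gamma=\theta\sigma$, where $\theta\in(0,\frac13)$. By the definition of
$W_r$ and \eqref{eq:near}, the points in (a) lie within $C\sqrt{W_r}$ of
$X_\circ$. Thus \eqref{eq:gap} gives (a) once $\Lambda$ is large in terms of
$\theta$ and $K$.

On $\mathcal B$ we have $\Pi_r=H_{\sigma/3}$, by Lemma~\ref{lem:H}. Write
$\phi=\|J\|^2$ with $J(X)=(\Pi_rX-Z,\,X-\Pi_rX)$. The map
$DJ(X_\circ)=(P_{X_\circ},I-P_{X_\circ})$ is an isometry. Also
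$\|D^2J\|\le C/\sigma$ and $\|J\|\le C\gamma$ on $\mathcal B$. Therefore
\[
D^2\phi[G,G]=2\|DJ\,G\|^2+2\langle J,D^2J[G,G]\rangle=(2+O(\theta))\|G\|^2 .
\]
Fix $\theta$ small enough for the Hessian bound in (b), and then fix $\Lambda$.
The gradient bound follows from $\|DJ\|\le C$. For $X\in\mathcal B$, we have
$\sigma_r(X)>\sigma_{r+1}(X)$, so applying $\Pi_R$ preserves $\Pi_rX$ and only
deletes terms of $X-\Pi_rX$. This proves (b). If $E$ is normal to $\Th_k$, then
$DJ(\Th_k)E=(0,E)$ is orthogonal to $J(\Th_k)$, which proves (c).

\emph{Step 3 (Contraction).} Write $\Delta_k=a(\Xi-\Th_k)+e_k$, where
$e_k=a(\Th_0-\Xi)-sG_k$. Then $\|\E_te_k\|\le B_1s$ and
$\E_t\|e_k\|^2\le C\epsilon$. We show that
\begin{equation}\label{eq:step}
\phi(\Th_k^+)\le\phi(\Th_k)+\langle\nabla\phi(\Th_k),\Delta_k\rangle
+1.5a^2\|\Xi-\Th_k\|^2+C\|e_k\|^2 .
\end{equation}
By (a), $\|\Delta_k\|\le\gamma/4+\|e_k\|$. If $\|e_k\|\le\gamma/4$, then
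$\Th_k+P_{\Th_k}\Delta_k\in\mathcal B$, so (b) and (c) give
\[
\phi(\Th_k^+)\le\phi(\Th_k+P_{\Th_k}\Delta_k)
\le\phi(\Th_k)+\langle\nabla\phi(\Th_k),\Delta_k\rangle+1.1\|\Delta_k\|^2 .
\]
Now \eqref{eq:step} follows from
$\|\Delta_k\|^2\le\frac43a^2\|\Xi-\Th_k\|^2+4\|e_k\|^2$.

If $\|e_k\|>\gamma/4$, then $\Delta_k$, $\Th_k-X_\circ$ and $\Th_k^+-X_\circ$
are all $O(\|e_k\|)$. For every $X$, we have
$\|X-\Pi_rX\|\le\|X-X_\circ\|$, and hence
$\sqrt{\phi(X)}\le3\|X-X_\circ\|+\gamma$. So both $\phi(\Th_k^+)$ and the inner
product in \eqref{eq:step} are $O(\|e_k\|^2)$, and \eqref{eq:step} holds again.

By (b) and Jensen's inequality, $\phi(\Xi)\le\phi(\bar\Th)\le\av\phi(\Th_k)$.
Strong convexity then gives
\[
\av\langle\nabla\phi(\Th_k),\Xi-\Th_k\rangle\le-0.9\av\|\Xi-\Th_k\|^2 .
\]
Moreover, $\av\|\Xi-\Th_k\|^2\ge\cV\ge\Lambda^{-R}W_r$ and
$0.9a-1.5a^2\ge0.15a$. Averaging \eqref{eq:step}, we obtain
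\[
\E_t\av\phi(\Th_k^+)\le(1-0.15\Lambda^{-R}a)W_r+Cs\sqrt{W_r}+C\epsilon .
\]
The middle term is at most $0.05\Lambda^{-R}aW_r+O(s^2/a)$. Multiplying by
$\Lambda^r$ and setting $\kappa=0.1\Lambda^{-R}$ yields
\begin{equation}\label{eq:contr}
\E_t\Psi_{t+1}\le(1-\kappa a_t)\Psi_t+C\epsilon_t,\qquad\Psi_0=0 .
\end{equation}

\emph{Step 4 (Summation).} Summing \eqref{eq:contr} gives
$\sum a_t\E\Psi_t<\infty$. The Robbins--Siegmund theorem shows that $\Psi_t$
converges almost surely and that $\E\Psi_t$ converges. Both limits are zero,
because $2s_t\le a_t+s_t^2/a_t$ forces $\sum a_t=\infty$.

Under \eqref{eq:S}, $S_{t+1}/S_t\le1+s_t=1+o(a_t)$. So, for large $t$,
\[
S_{t+1}^2\E\Psi_{t+1}\le(1-\kappa a_t/2)S_t^2\E\Psi_t+CS_t^2\E\epsilon_t ,
\]
and summing gives $\sum a_tS_t^2\E\Psi_t<\infty$. The lemma now follows from
\eqref{eq:equiv}.

\section{Proof of Lemma~\ref{lem:desc}}\label{app:desc}
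The bound on $d_t$ is part 1) of Lemma~\ref{lem:H}. By \eqref{eq:near} and the
definition of $b$,
\[
\|\E_t\Delta_k\|\le C(a\sqrt\cV+s),\qquad\E_t\|\Delta_k\|^2\le Cb,\qquad
s\sqrt\cV\le a\cV+s^2/a\le b\le\beta .
\]
Since $\|Y^+-Y\|\le C\av\|\Delta_k\|+C(\delta_t-\delta_{t+1})$, the second
bound in \eqref{eq:inc} holds.

Let $A=DH_{\delta_t}(\Th_*)$. Take $\E_t$ in \eqref{eq:lin} and average over
$k$. Replacing $DH_{\delta_t}(\Th_k)$ by $A$ costs at most
$C\sqrt\cV(a\sqrt\cV+s)/\delta_t\le C\beta$. Changing the threshold to
$\delta_{t+1}$ also costs at most $C\beta$. Hence
\[
\E_tY^+-Y=aA(\Xi-\bar\Th)-sAg+O(\beta)=-sAg+O(\beta),
\]
because $\Xi-\bar\Th$ is normal to $\Th_*$ for both choices of $\Xi$. This
gives the first bound in \eqref{eq:inc}.

Finally, $\nabla F(Y)=g+O(d+\sqrt\cV)$, with $\|g\|\le B_1$ and $d\le C$. As
$\nabla F$ is $L$-Lipschitz,
\begin{align*}
\E_tF(Y^+)&\le F(Y)+\langle\nabla F(Y),\E_tY^+-Y\rangle
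+\tfrac L2\E_t\|Y^+-Y\|^2\\
&\le F(Y)-s\langle g,Ag\rangle+Cs(d+\sqrt\cV)+C(1+\sqrt\cV)\beta .
\end{align*}
Part 3) of Lemma~\ref{lem:H} and $s\sqrt\cV\le\beta$ give \eqref{eq:desc}.

\section{Proof of Theorem~\ref{thm}}\label{app:thm}
\emph{Part 1).} This follows from Lemma~\ref{lem:cons} and \eqref{eq:near}.

\emph{Part 2).} Take a constant $\delta_t=\delta\le\min(1,\tau/4)$. Then
$\sum\E\beta_t<\infty$. Each $Y_t$ has a finite second moment by
\eqref{eq:inc}, so $F(Y_t)$ is integrable. Let $T_n=\inf\{t\ge n:\cV_t>1\}$.
Multiply \eqref{eq:desc} by $\mathbf 1_{\{t<T_n\}}$, take expectations, and sum
over $n\le t<m$. Since $F$ is bounded below, $\sum s_t=\infty$ and
$\rho_t(\tau)\le\rho_t(4\delta)\le B_1$, we get
\[
\limsup_{m\to\infty}\frac{\sum_{t<m}s_t\E\rho_t(\tau)^2}{\sum_{t<m}s_t}
\le C\delta+B_1^2\Pr(T_n<\infty).
\]
The probability tends to zero as $n\to\infty$, because $\cV_t\to0$ almost
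surely. Now let $\delta\to0$.

\emph{Part 3).} For the first choice of $\Omega$, it suffices to work on each
event $\{\liminf_t\sigma_R(\Th_*^{(t)})>4\delta\}$, with
$\delta=1,\frac12,\frac13,\dots$. There we take $\delta_t=\delta$. By part~1),
$d_t=0$ and $\rho_t(4\delta)=\rho_t(0)$ for large $t$. For the second choice,
we take $\delta_t=S_t^{-2}\to0$. Then $\sum s_t\delta_t<\infty$, since $s_t$ is
bounded and $s_t/(S_tS_{t+1})$ telescopes.

In both cases, $\sum\E\beta_t<\infty$ by Lemma~\ref{lem:cons}. Almost surely on
the event considered, $d_t\to0$, $\sum s_td_t<\infty$, and, for each $\tau>0$,
$\rho_t(\tau)\le\rho_t(4\delta_t)$ for large $t$. Applying the
Robbins--Siegmund theorem to \eqref{eq:desc}, with $x_t=F(Y_t)-\inf F$, gives
\begin{equation}\label{eq:sum}
\sum_ts_t\rho_t(\tau)^2<\infty\qquad\text{for all }\tau>0 .
\end{equation}

We pass from \eqref{eq:sum} to a limit by the usual crossing argument, as in
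\cite{BT}. By \eqref{eq:inc}, the martingale $\sum_t(Y_{t+1}-\E_tY_{t+1})$ is
bounded in $L^2$, so it converges almost surely. Also $Y_t-\Th_*^{(t)}\to0$.
Hence, as $n\to\infty$ and uniformly in $m>n$,
\[
\|\Th_*^{(m)}-\Th_*^{(n)}\|\le C\sum_{n\le t<m}s_t+o(1).
\]
Fix $\tau>0$ and put $u_t=\|DH_\tau(\Th_*^{(t)})g_t\|$. By Lemma~\ref{lem:H},
$u_t\le C\rho_t(\tau)$, so $\sum s_tu_t^2<\infty$ and $\liminf u_t=0$. Since
$DH_\tau$ is bounded and Lipschitz, and $g_t=\nabla F(\Th_*^{(t)})+o(1)$ is
bounded,
\begin{equation}\label{eq:slow}
|u_m-u_n|\le C(1+1/\tau)\sum_{n\le t<m}s_t+o(1).
\end{equation}
Suppose that $u_n\ge2c>0$ for infinitely many $n$. For each such $n$, let $m$
be the first later index with $u_m\le c$. Then
$\sum_{n\le t<m}s_t\le c^{-2}\sum_{t\ge n}s_tu_t^2\to0$, which contradicts
\eqref{eq:slow}. So $u_t\to0$, and Lemma~\ref{lem:H} gives
$\rho_t(4\tau)^2\le3B_1u_t\to0$.

On the rank event, $\rho_t(0)=\rho_t(\tau)$ for small $\tau$ and large $t$. The
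statements in expectation follow by bounded convergence. Finally, suppose that
$\Th_*^{(t)}\to\Th\in\MR$ along a subsequence, and take $0<\tau<\sigma_R(\Th)$.
Along that subsequence, $\rho_t(\tau)\to\|P_\Th\nabla F(\Th)\|$. This limit is
zero, so $\Th$ is a KKT point.

\section{Proof of Corollary~\ref{cor}}\label{app:cor}
Constants here may also depend on the schedule, the noise variance and the
initial law.

\emph{Part 1).} We have $\Xi=\Th_0=\Th_*$, $a_t=c_1/K$ and
$\epsilon_t=Ks_t^2/c_1$, so Assumption~\ref{as:2} holds. By \eqref{eq:contr}
and $s_{t+1}/s_t\to1$, the ratios $x_t=\E\Psi_t/s_t^2$ satisfy
$x_{t+1}\le(1+o(1))\big((1-\kappa c_1/K)x_t+C\big)$, so they are bounded. For
harmonic stepsizes, $S_t=O(\log t)$, which gives \eqref{eq:S}.

\emph{Part 2).} We have $\E|h_k|^2=1$, $\E Q_kQ_k^T=I$ and $\E Q_kQ_j^T=0$ for
$j\ne k$. Expanding \eqref{eq:ota} therefore gives $\Xi=\bar\Th$. Also
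$\|\tilde U_k\|^2=\|\tilde V_k\|^2\le\sqrt R\,\|\Th_k\|$, so
\[
v_t:=\E_t\|\Th_0-\bar\Th\|^2\le C(1+\av\|\Th_k\|^2).
\]
The projector in \eqref{eq:upd} fixes $\Th_k$, and neither it nor $\Pi_R$
increases the norm. Thus $\|\Th_k^+\|\le\|(1-a)\Th_k+a\Th_0\|+B_1s$. By
unbiasedness and convexity,
\[
\E_t\av\|(1-a)\Th_k+a\Th_0\|^2\le\av\|\Th_k\|^2+a^2v_t .
\]
For $m_t=(1+\E\av\|\Th_k^{(t)}\|^2)^{1/2}$, Minkowski's inequality now gives
$m_{t+1}\le(1+Ca_t^2)m_t+B_1s_t$. Here $a_t$ is of order $t^{-2/3}$, so
$\sum a_t^2<\infty$ and $m_t=O(S_t)=O(\log t)$. Consequently
$\E\epsilon_t=O(t^{-4/3}\log^2t)$. Together with $\eta^{(t)}\mu^{(t)}\le c_1$
and $\mu^{(t)}\to\infty$, this proves Assumption~\ref{as:2} and \eqref{eq:S}.

\end{document}
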